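# THE PRICE OF WORTHLESS HINTS: A SHARP log⁴ T THRESHOLD FOR FIXED-STEP OPTIMISTIC MIRROR DESCENT WITH I.I.D. COSTS ON CURVED SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At a polytope vertex exposed with a linear margin, log-barrier optimistic mirror descent has logarithmic regret, and bounded hints change its total loss by only a constant. We determine how much of this survives on curved decision sets when the mirror potential can be chosen freely. The step size is fixed, and costs are i.i.d. and bounded, with nonsingular covariance. Let $W_T$ be the expected gain from perfect hints and $\mathrm{Reg}_T$ the pseudo-regret without hints. For every convex body, every potential, and almost every mean cost, either $\limsup W_T/\log T$ is at least an explicit curvature coefficient, or $W_T\mathrm{Reg}_T/\log^4T$ is unbounded. The coefficient and the exponent are both sharp. On a Euclidean ball of dimension at least two, for $0\le\beta<1$, regret $O(\log^\alpha T)$ and hint value $O(\log^\beta T)$ are jointly attainable at almost every mean exactly when $\alpha+\beta>4$. The construction works on every convex body. With regret $O(\log^{4+\varepsilon}T)$, it makes the loss differences of all bounded hint policies absolutely summable, almost surely, at almost every mean.

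## 1 INTRODUCTION

Optimistic mirror descent uses a hint about the next cost to adjust its current action (Rakhlin & Sridharan, 2013). Anonymous (2026, Theorem 4) shows that this adjustment can be almost irrelevant. When cumulative costs expose a polytope vertex with a linear margin, a log-barrier controller has $O(\log T)$ regret, and any two bounded hint policies have absolutely summable loss differences. For bounded i.i.d. costs on a polytope, the margin condition holds almost surely at almost every mean.

We ask how far this pair of conclusions extends. A ball has no vertex, but a potential could imitate vertices by holding the action nearly constant over large regions of the dual space. This turns out to be possible on every convex body. On a curved body it raises the exponent of the logarithm in the regret from one to just above four, and no potential avoids the increase.

**Contributions.** All results concern a fixed step size and bounded i.i.d. costs with nonsingular covariance.

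- At almost every mean, a controller that reduces the value of hints below $\kappa\log T$ by any fixed fraction has unbounded $W_T\mathrm{Reg}_T/\log^4T$ (Theorem 2). The coefficient $\kappa$ does not depend on the controller, and it is attained with logarithmic regret (Proposition 3).
- For every convex body, $0\le\beta<1$ and $\alpha>4-\beta$, one potential has regret $O(\log^\alpha T)$ and hint value $O(\log^\beta T)$ at almost every mean (Theorem 4). This determines the attainable exponents on every curved body (Corollary 5).
- The exceptional means are unavoidable. On a ball of dimension at least two, with fixed additive noise, every controller gives hints infinite value at a residual set of means (Proposition 6).

**Relation to prior work.** The closest work is Anonymous (2026), which proves policy equivalence for specified barriers at polytope vertices and on the half-line. Huang et al. (2017) prove logarithmic upper and lower regret bounds on curved sets, and bounded stochastic regret on polytopes. Tsuchiya & Ito (2024) need curvature only at the optimum. Mayo (2026) computes exact regret coefficients for particular algorithms on $\ell_p$ balls, where the trace $\kappa$ also appears. Regret lower bounds transfer to $W_T$ when the potential is bounded, since then $\mathrm{Reg}_T\le W_T+O(1)$. That argument does not cover barriers or other unbounded potentials. Dekel et al. (2017) study how curvature affects minimax regret with hints, and Simchowitz (2020) proves a worst-case trade-off between regret and movement.

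Theorem 2 has the form of the almost-everywhere bounds of Le Cam (1953), Rissanen (1984), and Grünwald & Kotłowski (2010). Here, however, the unconditional bound is false, and the problem is to price its violation. The construction uses locally constant rules, in the spirit of Hodges' estimator and Cover (1973). It also uses the cap covering of Ewald et al. (1970) and smoothing by perturbation (Kalai & Vempala, 2005; Abernethy et al., 2014).

## 2 CONTROLLER AND EXACT HINT VALUE

Let $K\subset\mathbb R^d$ be compact and convex, with $0\in\operatorname{int}K$. Define its support function and optimality gap by
$$h(\theta)=\max_{z\in K}\langle\theta,z\rangle,\qquad g(\theta,z)=h(\theta)-\langle\theta,z\rangle .$$
We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for a closed ball, and $|E|$ for Lebesgue measure. Constants $c,C>0$ may change between lines and never depend on time.

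A *controller* consists of a step size $\eta>0$, a base $b_1\in\operatorname{int}K$, and a potential $R\in C^2(\operatorname{int}K)$. As in Anonymous (2026), $\nabla^2R\succ0$ and $\nabla R$ is a diffeomorphism onto $\mathbb R^d$. To avoid signs, we use rewards $x_t=-c_t$ and let the hint $m$ predict $x_t$. With Bregman divergence $D_R$, the updates are
$$z_t(m)=\arg\min_z\{-\eta\langle m,z\rangle+D_R(z,b_t)\},\qquad b_{t+1}=z_t(x_t).$$
Writing $S_t=\sum_{i\le t}x_i$, we obtain
$$z_t(m)=\nabla\Phi(S_{t-1}+m),\qquad \Phi(y)=\eta^{-1}R^*(\nabla R(b_1)+\eta y).\tag{1}$$

Rewards are i.i.d. with mean $\mu$ and covariance $\Sigma$. Their law is *admissible* if it has bounded support and $\Sigma\succ0$. Define
$$\mathrm{Reg}_T=\sum_{t\le T}\mathbb E\,g(\mu,z_t(0)),\qquad W_T=\sum_{t\le T}\mathbb E\langle x_t,z_t(x_t)-z_t(0)\rangle,$$
$$W_T^H=\sum_{t\le T}\mathbb E\sup_{\|m\|,\|m'\|\le H}|\langle x_t,z_t(m)-z_t(m')\rangle| .$$
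All three are nondecreasing in $T$, and $W_1>0$. The *hint value* $W_T$ is the gain when the context reveals $x_t$. The quantity $W_T^H$ compares all policies with hints bounded by $H$, and it dominates $W_T$ once $H$ bounds the rewards. We prove lower bounds for $W_T$ and upper bounds for $W_T^H$.

By Alexandrov's theorem (Villani, 2009, Theorem 14.25), almost every $\mu$ is *regular*. This means that $v=\nabla h(\mu)$ exists and, for some symmetric matrix $\nabla^2h(\mu)\succeq0$,
$$\sup_{z\in\partial h(\mu+y)}\|z-v-\nabla^2h(\mu)y\|=o(\|y\|)\qquad(y\to0).\tag{2}$$
Put
$$\kappa=\operatorname{tr}\big(\Sigma\nabla^2h(\mu)\big).$$
We call $K$ *curved* if $\nabla^2h\ne0$ on a set of positive measure. For the unit ball with $d\ge2$, every $\mu\neq0$ has $\kappa=(\operatorname{tr}\Sigma-v^\top\Sigma v)/\|\mu\|>0$.

Since $K$ is bounded, (2) gives a constant $\Lambda\ge1$ with
$$h(\mu+y)\le h(\mu)+\langle v,y\rangle+\Lambda\|y\|^2\qquad(y\in\mathbb R^d).\tag{3}$$
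Consequently, for $z\in K$ and $\theta\in\mathbb R^d$,
$$\frac{\|z-v\|^2}{4\Lambda}\le g(\mu,z)\le2g(\theta,z)+4\Lambda\|\theta-\mu\|^2.\tag{4}$$
For the first inequality, take $y=(z-v)/(2\Lambda)$ in (3). For the second, use $g(\mu,z)\le g(\theta,z)+\|\theta-\mu\|\|z-v\|$, Young's inequality, and the first.

**Lemma 1 (Exact hint value).** *Let $Z_t=S_t-t\mu$ and $I_t=\mathbb E\langle Z_t,\nabla\Phi(S_t)\rangle$. Then $I_t\ge0$ and*
$$W_T=\sum_{t\le T}\frac{I_t}{t}+\langle\mu,\mathbb E\nabla\Phi(S_T)-\nabla\Phi(0)\rangle.\tag{5}$$
*The last term has absolute value at most $\|\mu\|\operatorname{diam}K$.*

*Proof.* Exchangeability gives $\mathbb E[x_t\mid S_t]=\mu+Z_t/t$, and independence gives $\mathbb E[x_t\mid S_{t-1}]=\mu$. Substitute these in $W_T$ and telescope. Since $\mathbb EZ_t=0$, we also have $I_t=\mathbb E\langle Z_t,\nabla\Phi(S_t)-\nabla\Phi(t\mu)\rangle\ge0$. □

## 3 REDUCING THE VALUE OF HINTS COSTS REGRET

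**Theorem 2 (Lower bound for every controller).** *For every $K$ and every controller, there is a Lebesgue-null set $\mathcal Z$, containing the irregular means, with the following property. For every admissible law with mean $\mu\notin\mathcal Z$,*
$$\limsup_{T\to\infty}\frac{W_T}{\log T}<\kappa\quad\Longrightarrow\quad\limsup_{T\to\infty}\frac{W_T\,\mathrm{Reg}_T}{\log^4T}=\infty.\tag{6}$$

*Proof outline.* Let $L_t=\sqrt t\,\|\nabla\Phi(t\mu)-v\|$ be the action error in units of the sampling error. Convexity of $\Phi$ charges movement toward $v$ jointly to regret and hint value. If (6) fails, this gives $\sum_{t\le T}L_t/t=O(\log^2T)$.

Suppose (6) fails on a set $G$ of positive measure. On average over $G$ and over time, the map $\theta\mapsto\nabla\Phi(t\theta)$ then increases more slowly than $\nabla h$. It must recover the deficit in the gaps of $G$. The bound on $L_t$ limits the recovery to order $t^{-1/2}\log T$ per gap, so the required number of gaps would have infinite total length. Appendix A gives the complete proof. □

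In particular, at almost every mean, regret $O(\log^3T)$ forces $\limsup W_T/\log T\ge\kappa$. Where $\kappa>0$, bounded hint value is incompatible with regret $O(\log^4T)$. The null set does not depend on the law, and no density is assumed.

The coefficient $\kappa$ cannot be increased, as the next result shows. Its proof is in Appendix B.2.

**Proposition 3 (Attainment of the coefficient).** *For every $K$ and $\eta>0$, some controller with step size $\eta$ satisfies*
$$\mathrm{Reg}_T=O(\log T),\qquad W_T=(\kappa+o(1))\log T,\qquad W_T^H=O(\log T)$$
*for every admissible law with regular mean and every finite $H$.*

## 4 POLICY EQUIVALENCE ON ARBITRARY CONVEX BODIES

**Theorem 4 (Matching construction).** *Fix $K$, $\eta>0$, $0\le\beta<1$ and $\alpha>4-\beta$. There is a controller with step size $\eta$ such that, for almost every $\mu$, every admissible law with mean $\mu$, and every finite $H$,*
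$$\mathrm{Reg}_T=O(\log^\alpha T),\qquad W_T^H=O(\log^\beta T).$$
*If $\beta=0$, then almost surely all pairs of bounded hint policies have absolutely summable loss differences.*

*Proof outline.* Near time $4^k$, the controller optimizes over a polytope inside $K$. Its normal cones are typically wider than the sampling error $2^{-k}$ by a factor slightly above $k$. By Borel–Cantelli, almost every mean eventually stays away from their walls. The approximation costs slightly more than $k^2$ regret at this time scale.

Hints can still matter when the controller passes to the next polytope. We shrink each polytope toward the origin, which makes the drift carry $S_t$ through these transitions faster. This multiplies the regret by slightly more than $k^{1-\beta}$. Summing over $k\le\log T$ gives an exponent slightly above $4-\beta$. Appendix B gives the complete proof, with a single fixed potential. □

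**Corollary 5 (The attainable exponents).** *Let $K$ be curved, $\alpha\ge1$ and $\beta\ge0$. Some controller has $\mathrm{Reg}_T=O(\log^\alpha T)$ and $W_T=O(\log^\beta T)$, for almost every mean and every admissible law with that mean, if and only if*
$$\beta\ge1\qquad\text{or}\qquad\alpha+\beta>4.$$

*Proof.* Proposition 3 and Theorem 4 give sufficiency. If $\beta<1$ and $\alpha+\beta\le4$, the two bounds contradict (6) at almost every mean with $\nabla^2h(\mu)\ne0$. □

The trade-off is therefore discontinuous. Raising the regret exponent from 1 to 3 does not even reduce the leading coefficient of the hint value. Raising it from 3 to just above 4 removes all growth.

## 5 THE EXCEPTIONAL MEANS CANNOT BE REMOVED

**Proposition 6 (A vertex margin is necessary for robust equivalence).** *Fix a controller and an admissible law for $x_t-\mu$, and let $\mu$ vary. Suppose $\sup_TW_T<\infty$ on a nonmeagre subset of an open set $O$. Then $h$ is linear on a ball $B(\mu,\delta)\subset O$. Its slope $v$ satisfies $\langle\mu,v-z\rangle\ge\delta\|z-v\|$ for all $z\in K$.*

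The proof is in Appendix C. The conclusion is the margin condition of Anonymous (2026), imposed on the mean. A Euclidean ball with $d\ge2$ has no such point $v$. For the controller of Theorem 4 with $\beta=0$, the means at which hints have infinite value thus form a residual null set.

## 6 CONCLUSION

For admissible i.i.d. costs and almost every mean, policy equivalence extends from polytopes to all convex bodies. Its combination with logarithmic regret does not extend to any curved body. There, regret $O(\log^{4+\varepsilon}T)$ is attainable together with policy equivalence, and $O(\log^4T)$ is not.

The lower bound concerns expectations along a subsequence of horizons. The upper bounds have constants that depend on the law, and we make no efficiency claim for the constructed potential. Adaptive step sizes and partial feedback are not covered.

## AI USE STATEMENT

This paper was derived and written by an AI system. It uses no numerical evidence, and its proofs have not been machine-checked.

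## A PROOF OF THE LOWER BOUND

Fix a controller and an admissible law. For real $t\ge1$ and $A>0$, define
$$D_t(y)=\Phi(t\mu+\sqrt t\,y)-\Phi(t\mu)-\sqrt t\,\langle\nabla\Phi(t\mu),y\rangle,$$
$$\mathrm{osc}_t^A=\sqrt t\,\operatorname{diam}\nabla\Phi\big(B(t\mu,A\sqrt t)\big)=\operatorname{diam}\nabla D_t(B(0,A)).$$
The function $D_t$ is convex, with $\nabla D_t(0)=0$ and $0\le D_t(y)\le\langle y,\nabla D_t(y)\rangle$. For integer $t$, put $X_t=Z_t/\sqrt t$. Then $I_t=\mathbb E\langle X_t,\nabla D_t(X_t)\rangle$, which is positive by strict convexity.

### A.1 Hint value controls local sensitivity

Let $\phi_\Sigma$ be the density of $N(0,\Sigma)$.

**Lemma 7.** *(i) For integers $t\ge t_0$, we have $\mathrm{osc}_t^A\le CI_t$. Here $C$ and $t_0$ depend only on $A$ and the law of $x_1-\mu$.*

*(ii) If $\psi$ is smooth and compactly supported, with $0\le\psi\le\phi_\Sigma$, then*
$$\int\operatorname{tr}(\Sigma\nabla^2D_t)\,\psi\le(1+o(1))I_t .$$

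*Proof.* (i) By the Berry–Esseen theorem, $\Pr(\langle e,X_t\rangle\ge2A)\ge c$ for all unit vectors $e$ and all $t\ge t_0$. Given $\|y_0\|\le2A$, choose $e$ along $\nabla D_t(y_0)$, or arbitrarily if this gradient vanishes. Convexity gives $D_t\ge D_t(y_0)$ on the half-space $\langle e,y\rangle\ge2A$. Hence
$$\sup_{B(0,2A)}D_t\le I_t/c.\tag{7}$$
Since $D_t$ is convex and nonnegative, $\|\nabla D_t\|\le I_t/(cA)$ on $B(0,A)$.

(ii) By (7), the convex functions $f_t=D_t/I_t$ are locally uniformly bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a convex function $f$. Along it, $\nabla f_t(y_t)\to\nabla f(y)$ whenever $y_t\to y$ and $f$ is differentiable at $y$ (Rockafellar, 1970, Theorems 10.9 and 24.5). The central limit theorem, Skorokhod's representation and Fatou's lemma give
$$\int\langle y,\nabla f(y)\rangle\,\phi_\Sigma(y)\,dy\le1,$$
with a nonnegative integrand.

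The distribution $\nu=\operatorname{tr}(\Sigma\nabla^2f)$ is a nonnegative measure. Since $\Sigma\nabla\phi_\Sigma=-y\phi_\Sigma$, integration by parts gives
$$\int(\phi_\Sigma-\epsilon)_+\,d\nu=\int_{\{\phi_\Sigma>\epsilon\}}\langle y,\nabla f\rangle\,\phi_\Sigma\le1 .$$
Letting $\epsilon\downarrow0$ shows that $\int\psi\,d\nu\le1$. Finally, along the chosen subsequence,
$$\int\operatorname{tr}(\Sigma\nabla^2f_t)\,\psi=\int f_t\operatorname{tr}(\Sigma\nabla^2\psi)\longrightarrow\int\psi\,d\nu.\qquad\square$$

For large real $t$, we have $\mathrm{osc}_t^1\le\mathrm{osc}_{\lceil t\rceil}^2$. Lemmas 1 and 7 thus give
$$\sum_{t\le T}\frac{\mathrm{osc}_t^A}{t}+\int_1^T\mathrm{osc}_t^1\,\frac{dt}{t}\le C(1+W_T).\tag{8}$$

### A.2 Regret and hint value control the action error

**Lemma 8.** *Let $\mu$ be regular and $L_t=\sqrt t\,\|\nabla\Phi(t\mu)-v\|$. Put $\mathcal W=1+W_{4T}$ and $\mathcal R=\mathcal W+\mathrm{Reg}_{4T}$. Then*
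$$\sum_{t\le T}L_t/t\le C\sqrt{\mathcal W\mathcal R}.$$

*Proof.* Write $z(t)=\nabla\Phi(t\mu)$ and $\Delta(t)=g(\mu,z(t))$. The function $\Delta$ is nonnegative and nonincreasing on $[0,\infty)$.

By (5), some integer $n\in(2T,4T]$ has $I_n\le C\mathcal W$. Convexity gives
$$\mathbb E\Phi(S_n)-\Phi(0)\ge\sum_{t\le n}\mathbb E\langle x_t,\nabla\Phi(S_{t-1})\rangle=nh(\mu)-\mathrm{Reg}_n .$$
Also, $\mathbb E\Phi(S_n)-\Phi(n\mu)=\mathbb ED_n(X_n)\le I_n$. Therefore
$$\int_0^{2T}\Delta\le\int_0^n\Delta=nh(\mu)-\Phi(n\mu)+\Phi(0)\le C\mathcal R.\tag{9}$$
By (4) and monotonicity of $\Delta$,
$$L_t^2\le4\Lambda t\Delta(t)\le C\mathcal R\qquad(t\le2T).\tag{10}$$

Next let $s>t$ and $\|y\|\le1$. Add the two convexity inequalities
$$\Phi(t\mu+\sqrt t\,y)\ge\Phi(s\mu)+\langle z(s),(t-s)\mu+\sqrt t\,y\rangle,\qquad\Phi(s\mu)\ge\Phi(t\mu)+(s-t)\langle z(t),\mu\rangle.$$
Using $D_t(y)\le\mathrm{osc}_t^1$ and maximizing over $y$, we get
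$$\sqrt t\,\|z(s)-z(t)\|\le\mathrm{osc}_t^1+(s-t)\big(\Delta(t)-\Delta(s)\big).$$
With $s=(1+\tau)t$ and $0<\tau\le1$, this yields
$$L_t\le(1+\tau)^{-1/2}L_{(1+\tau)t}+\mathrm{osc}_t^1+\tau t\big(\Delta(t)-\Delta((1+\tau)t)\big).\tag{11}$$

Let $\mathcal L=\int_1^TL_t\,dt/t$. By (10) and (9), respectively,
$$\int_1^TL_{(1+\tau)t}\,\frac{dt}t\le\mathcal L+C\tau\sqrt{\mathcal R},\qquad\int_0^T\big(\Delta(t)-\Delta((1+\tau)t)\big)dt\le\frac{\tau}{1+\tau}\int_0^T\Delta\le C\tau\mathcal R .$$
Integrate (11) against $dt/t$ over $[1,T]$. Using (8) and $1-(1+\tau)^{-1/2}\ge\tau/4$, we obtain
$$\mathcal L\le C\big(\sqrt{\mathcal R}+\mathcal W/\tau+\tau\mathcal R\big).$$
The choice $\tau=\sqrt{\mathcal W/\mathcal R}$ gives $\mathcal L\le C\sqrt{\mathcal W\mathcal R}$.

For large integers $j$ and $t\in[j-1,j]$, we have $L_j\le\sqrt2L_t+\mathrm{osc}_j^1$. Together with (8), this transfers the bound to the sum. □

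### A.3 A bounded set has too few gaps

**Lemma 9.** *Let $G\subset\mathbb R$ be bounded and measurable. Let $F,F_1,F_2,\dots:\mathbb R\to\mathbb R$ be nondecreasing, with $F_t\in C^1$. Let $\omega_t$ be measurable, with $F_t'(y)\le\omega_t(x)$ whenever $x\in G$ and $|y-x|\le t^{-1/2}$. Suppose that for all $x\in G$ and $T\ge2$,*
$$\sum_{t\le T}\frac{\omega_t(x)}t\le M\log T,\qquad\sum_{t\le T}\frac{|F_t(x)-F(x)|}{\sqrt t}\le M\log^2T .$$
*Then*
$$\ell:=\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac1t\int_GF_t'\ \ge\ \int_GF'.$$

*Proof.* Assume $|G|>0$ and fix $\epsilon>0$. The Lebesgue density theorem and Egorov's theorem give a compact set $G_0\subset G$ and constants $M_0,t_0$ such that:

- $F'\le M_0$ on $G_0$, and $\int_{G_0}F'\ge\int_GF'-\epsilon$;
- every interval $J$ of length at most $t_0^{-1/2}$ that meets $G_0$ satisfies $|J\setminus G|\le\epsilon|J\cap G|$.

For $t\ge t_0$, let $U_t$ be the union of the closed grid intervals of length $t^{-1/2}$ that meet $G_0$. On each such interval $J$, we have $\int_{J\setminus G}F_t'\le\epsilon\int_{J\cap G}\omega_t$. Hence
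$$\int_{U_t}F_t'\le\int_GF_t'+\epsilon\int_G\omega_t.\tag{12}$$

Let $N_t$ be the number of components of $U_t$, and let $l_1,l_2,\dots$ be the lengths of the bounded components of $\mathbb R\setminus G_0$. Consecutive components of $U_t$ are separated by a grid interval that misses $G_0$. Thus $N_t\le1+\#\{i:l_i\ge t^{-1/2}\}$, and
$$\sum_{t\ge t_0}t^{-3/2}N_t\le3+\sum_i\sum_{t\ge l_i^{-2}}t^{-3/2}\le3+3\sum_il_i<\infty.\tag{13}$$

Fix $A>0$. Put $\lambda=A\log T$ and $E_t=\{x\in G_0:|F_t(x)-F(x)|\le\lambda/\sqrt t\}$. If $x<y$ lie in $E_t$ and in the same component $U$ of $U_t$, then
$$\int_x^yF'\le F(y)-F(x)\le\int_UF_t'+2\lambda/\sqrt t .$$
The same bound therefore holds for $\int_{E_t\cap U}F'$. Sum over components, apply (12), and use Markov's inequality on $G_0\setminus E_t$:
$$\int_{G_0}F'\le\int_GF_t'+\epsilon\int_G\omega_t+\frac{2\lambda N_t}{\sqrt t}+\frac{M_0}{\lambda}\int_G\sqrt t\,|F_t-F| .$$
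Multiply by $1/(t\log T)$ and sum over $t_1\le t\le T$, where $t_1\ge t_0$ is fixed. Letting $T\to\infty$ gives
$$\int_{G_0}F'\le\ell+\epsilon M|G|+2A\sum_{t\ge t_1}t^{-3/2}N_t+\frac{M_0M|G|}{A}.$$
Let $t_1\to\infty$ using (13), then $A\to\infty$, and finally $\epsilon\to0$. □

### A.4 Proof of Theorem 2

Fix a countable family of smooth, compactly supported, nonnegative functions such that every Gaussian density dominates members with integral arbitrarily close to one. Rational combinations of suitable bump functions on rational cubes form such a family.

Take a member $\psi$, with $p=\int\psi$. Take nonzero rational vectors $e_1,\dots,e_d$, and put $\Sigma'=\sum_je_je_j^\top$. Define
$$u_t(\theta)=\int\nabla\Phi(t\theta+\sqrt t\,y)\psi(y)\,dy,\qquad Q_t=\nabla u_t\succeq0,\qquad\omega_t(\theta)=\max_{\|\theta'-\theta\|\le t^{-1/2}}\|Q_t(\theta')\| .$$
For an integer $M$, let $G$ be the measurable set of regular $\theta\in B(0,M)$ satisfying
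$$\sum_{t\le T}\frac{\omega_t(\theta)}t\le M\log T,\qquad\sum_{t\le T}\frac{\|u_t(\theta)-p\nabla h(\theta)\|}{\sqrt t}\le M\log^2T\qquad(T\ge2),\tag{14}$$
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\operatorname{tr}(\Sigma'Q_t(\theta))}t<p\operatorname{tr}\big(\Sigma'\nabla^2h(\theta)\big).\tag{15}$$
There are countably many such sets, and none refers to a reward law. Let $\mathcal Z$ be their union together with the irregular means.

*Each $G$ is null.* Put $e=e_j/\|e_j\|$ and consider a line $\theta_0+xe$. Let $F_t(x)=\langle e,u_t(\theta_0+xe)\rangle$, and let $F$ be the right derivative of $x\mapsto p\,h(\theta_0+xe)$. At regular points, (2) gives $F=p\langle e,\nabla h\rangle$ and $F'=p\,e^\top\nabla^2h\,e$. By (14), Lemma 9 applies to the section of $G$ on this line.

Integrate over parallel lines using Fubini's theorem and Fatou's lemma. Then multiply by $\|e_j\|^2$ and sum over $j$:
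$$\liminf_{T\to\infty}\int_G\frac1{\log T}\sum_{t\le T}\frac{\operatorname{tr}(\Sigma'Q_t)}t\ \ge\ p\int_G\operatorname{tr}(\Sigma'\nabla^2h).$$
By (14), the integrand on the left is at most $M\operatorname{tr}\Sigma'$. The reverse Fatou lemma now contradicts (15) unless $|G|=0$.

*Every violation of (6) has its mean in $\mathcal Z$.* Suppose an admissible law with regular mean $\mu$ violates (6). Choose $\Sigma'\preceq\Sigma$ and $\psi\le\phi_\Sigma$ as above, with
$$\limsup_TW_T/\log T<p\operatorname{tr}(\Sigma'\nabla^2h(\mu)).$$
Since $Q_t(\mu)=\int\nabla^2D_t\,\psi$, Lemmas 1 and 7(ii) give (15) at $\mu$.

Choose $A$ with $\operatorname{supp}\psi\subset B(0,A-1)$. For $\|w\|\le1$, integration by parts gives
$$Q_t(\mu+w/\sqrt t)=-\int\nabla D_t(y+w)\,\nabla\psi(y)^\top dy .$$
Thus $\omega_t(\mu)\le C\,\mathrm{osc}_t^A$. We also have $\sqrt t\,\|u_t(\mu)-pv\|\le L_t+\mathrm{osc}_t^A$.

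By assumption, $0<W_1\le W_T=O(\log T)$ and $W_T\mathrm{Reg}_T=O(\log^4T)$. Hence $\mathcal W\mathcal R=O(\log^4T)$. Equation (8) and Lemma 8 give (14) at $\mu$ for large enough $M$, so $\mu\in\mathcal Z$. □

## B PROOF OF THE CONSTRUCTION

### B.1 Polytopes with few walls

For a finite set $V\subset K$, write $h_V(\theta)=\max_{z\in V}\langle\theta,z\rangle$. Let $G_\Lambda$ be the set of regular $\mu$ that satisfy (3) and $\Lambda^{-1}\le\|\mu\|\le\Lambda$.

**Lemma 10.** *For $0<\delta\le(2d+2)^{-1/2}$, there is a finite $V\subset K$ with $h_V\ge(1-(2d+2)\delta^2)h$ and the following property. Whenever $\Lambda\ge1$ and $0<s\le\delta\le1/(2\Lambda)$,*
$$\big|\{\mu\in G_\Lambda:\ h_V\text{ is not linear on }B(\mu,s)\}\big|\le C_{K,\Lambda}\,s/\delta .$$

*Proof.* The first two steps are a version of the Macbeath-region cap covering of Ewald et al. (1970), applied to the polar body $K^\circ=\{h\le1\}$. Put $\epsilon=\delta^2$ and $\ell_x(z)=1-\langle x,z\rangle$.

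*Choice of $V$.* Suppose $h(x)=1-\epsilon$, so that $\min_K\ell_x=\epsilon$. The projective map $z\mapsto w=z/\ell_x(z)$ sends $K$ onto a convex body. Let $z_x\in K$ be the preimage of its centroid.

For $y\in K^\circ$, the ratio $\ell_y(z)/\ell_x(z)=1-\langle y-x,w\rangle$ is nonnegative and affine in $w$. By the Minkowski–Radon inequality, a nonnegative affine function on a convex body is at most $d+1$ times its value at the centroid. Therefore
$$\frac{\ell_y(z)}{\ell_x(z)}\le(d+1)\frac{\ell_y(z_x)}{\ell_x(z_x)}\qquad(y\in K^\circ,\ z\in K).\tag{16}$$
Taking $y=0$ gives $\ell_x(z_x)\le(d+1)\epsilon$.

Let $\mathcal M_r(x)=\{y:|\ell_y-\ell_x|\le r\ell_x\text{ on }K\}$. These sets are dilates of one another about $x$, so their volume is proportional to $r^d$. The set $\mathcal M_{1/3}(x)$ contains a ball of radius $c\epsilon$ and lies in $\{1-4\epsilon/3\le h\le1\}$. A maximal disjoint family $\mathcal M_{1/3}(x^i)$, with $h(x^i)=1-\epsilon$, is thus finite, and
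$$\sum_i|\mathcal M_{1/3}(x^i)|\le C\epsilon.\tag{17}$$
Set $z^i=z_{x^i}$ and $V=\{z^i\}$.

If $h(x)=1-\epsilon$, maximality gives an $i$ and a point $y\in\mathcal M_{1/3}(x)\cap\mathcal M_{1/3}(x^i)$. Then $\frac23\ell_x\le\ell_y\le\frac43\ell_{x^i}$, so $\ell_x(z^i)\le(2d+2)\epsilon$. Homogeneity proves the bound on $h_V$.

*Bounded average overlap.* For $A\ge1$, define the cone $\Gamma_i=\{y:g(y,z^i)\le A\epsilon h(y)\}$. If $y\in\Gamma_i$ and $1-\epsilon\le h(y)\le1$, then $\ell_y(z^i)\le(A+1)\epsilon$. By (16), $y\in\mathcal M_{(d+1)(A+1)}(x^i)$. These points make up a fraction $1-(1-\epsilon)^d\ge\epsilon$ of the volume of $\Gamma_i\cap K^\circ$. Equation (17) and scaling give
$$\sum_i|\Gamma_i\cap B(0,2\Lambda)|\le C_{K,\Lambda,A}.\tag{18}$$

*The walls.* Define the convex cones $\mathcal N_i=\{\theta:\langle\theta,z^i\rangle=h_V(\theta)\}$, which cover $\mathbb R^d$. For $\mu\in G_\Lambda\cap\mathcal N_i$, we have $g(\mu,z^i)\le C\delta^2$. Hence $\|z^i-v\|\le C\delta$ by (4). For $\|\theta-\mu\|\le\delta$, (3) then gives
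$$g(\theta,z^i)\le g(\mu,z^i)+\delta\|z^i-v\|+\Lambda\delta^2\le C\delta^2 .$$
Thus $B(\mu,\delta)\subset\Gamma_i\cap B(0,2\Lambda)$ for some $A=A(K,\Lambda)$.

Tile space by axis-parallel cubes of diameter $\delta$. The cube containing $\mu$ lies in $\Gamma_i\cap B(0,2\Lambda)$. If $B(\mu,s)\not\subset\mathcal N_i$, convexity implies that moving $\mu$ by $\pm\sqrt d\,s$ along some coordinate axis leaves $\mathcal N_i$. On each line parallel to that axis, the points of $\mathcal N_i$ with this property have length at most $2\sqrt d\,s$. Such points therefore occupy at most a fraction $2d^2s/\delta$ of any cube. Sum over the cubes inside $\Gamma_i\cap B(0,2\Lambda)$ and over $i$, and apply (18). □

### B.2 Smoothing gives a controller

Let $\xi$ be independent of the rewards, with density $q(y)\propto\exp(-\sqrt{1+\|y\|^2})$.

**Lemma 11.** *Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, with subgradients in $K$. Suppose $\Psi-\langle\cdot,z\rangle$ is coercive for every $z\in\operatorname{int}K$. Suppose also that for some $\alpha\ge1$ and almost every $y$,*
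$$g(y,\nabla\Psi(y))\le C\log^{\alpha-1}(2+\|y\|).\tag{19}$$
*Then $\Phi(y)=\mathbb E\Psi(y+\xi)$ arises in (1) from a controller with any prescribed step size. For every admissible law, $W_T^H\le C_HW_T$. If the mean is regular, then $\zeta_t=\nabla\Psi(S_t+\xi)$ satisfies*
$$\mathbb E\|\zeta_t-v\|^2\le C\,t^{-1}\log^{\alpha-1}(2+t),\qquad\text{and}\qquad\mathrm{Reg}_T=O(\log^\alpha T).\tag{20}$$

*Proof.* The function $\Phi$ is smooth and convex, and $\nabla\Phi(y)=\mathbb E\nabla\Psi(y+\xi)\in K$. Jensen's inequality gives $\Phi\ge\Psi$. Each second difference of $\Phi$ is a nonnegative function convolved with $q$. Since $\log q$ is 1-Lipschitz,
$$\nabla^2\Phi(y')\preceq e^{\|y-y'\|}\nabla^2\Phi(y).\tag{21}$$
If $\nabla^2\Phi$ were singular somewhere, (21) would make $\Phi$ affine on a line, contradicting coercivity. So $\nabla\Phi$ is a diffeomorphism onto an open subset of $K$. Minimizing $\Phi-\langle\cdot,z\rangle$ shows that this subset is all of $\operatorname{int}K$. Take $R=\eta\Phi^*$ and $b_1=\nabla\Phi(0)$.

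Let $H_0$ bound $\|x_t\|$, and put $J=\nabla^2\Phi(S_{t-1})$. By (21), the supremum in round $t$ of $W_T^H$ is at most $2H_0He^H\|J\|$. Given $S_{t-1}$, the expected gain from a perfect hint is at least
$$e^{-H_0}\operatorname{tr}\big(J\,\mathbb E[x_tx_t^\top]\big)\ge e^{-H_0}\lambda_{\min}(\Sigma)\|J\|.$$
This proves $W_T^H\le C_HW_T$.

Finally, apply (4) with $\theta=(S_t+\xi)/t$ and use (19):
$$\frac{\|\zeta_t-v\|^2}{4\Lambda}\le g(\mu,\zeta_t)\le\frac{C\log^{\alpha-1}(2+\|S_t+\xi\|)}t+\frac{4\Lambda\|Z_t+\xi\|^2}{t^2}.$$
Take expectations. Since $\mathbb E\,g(\mu,\nabla\Phi(S_t))=\mathbb E\,g(\mu,\zeta_t)$, summation proves (20). □

*Proof of Proposition 3.* Apply Lemma 11 with $\Psi=h$ and $\alpha=1$. Then $\zeta_t=\nabla h(\mu+(Z_t+\xi)/t)$. By (2),
$$\langle Z_t,\zeta_t-v\rangle=t^{-1}\langle Z_t,\nabla^2h(\mu)(Z_t+\xi)\rangle+\chi_t\,t^{-1}\|Z_t\|\|Z_t+\xi\|,$$
where $\chi_t$ is bounded and tends to zero in probability. The first term has mean $\kappa$. The factor multiplying $\chi_t$ is bounded in $L^2$. Thus $I_t\to\kappa$, and (5) completes the proof. □

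### B.3 The potential for Theorem 4

Put $\gamma=(\alpha+\beta-4)/5>0$ and
$$s_k=k^\gamma2^{-k},\qquad\delta_k=k^{1+2\gamma}2^{-k},\qquad\epsilon_k=k^{\alpha-1}4^{-k}.$$
Then
$$\sum_ks_k/\delta_k<\infty,\qquad\delta_k^2/\epsilon_k=k^{\beta-1-\gamma}\to0.\tag{22}$$
For large $k$, let $V_k$ be given by Lemma 10 with $\delta=\delta_k$, and set $h_k=(1-\epsilon_k)h_{V_k}$. By (22), $(h-h_k)/(\epsilon_kh)\to1$ uniformly on $\mathbb R^d\setminus\{0\}$. Also, $\epsilon_{k+1}/\epsilon_k\to1/4$. We can therefore choose $k_0$ such that for $k\ge k_0$,
$$\epsilon_k<\tfrac13,\qquad h-h_k\le2\epsilon_kh,\qquad\tfrac12\epsilon_kh\le h_{k+1}-h_k\le\epsilon_kh.\tag{23}$$
Define
$$\Psi(y)=\max_{k\ge k_0}\{h_k(y)-p_k\},\qquad p_k=\sum_{j=k_0}^{k-1}4^j\epsilon_j .$$
Since $p_k\to\infty$, this is locally a finite maximum of affine functions with slopes in $K$. Every $z\in\operatorname{int}K$ lies in some $(1-3\epsilon_k)K$. Then $\Psi(y)-\langle y,z\rangle\ge\epsilon_kh(y)-p_k$, which proves coercivity.

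Suppose level $k$ attains the maximum at $y$. Comparing it with levels $k+1$ and $k-1$ using (23) gives
$$h(y)\le2\cdot4^k,\qquad\text{and}\qquad h(y)\ge4^{k-1}\ \text{ if }k>k_0.\tag{24}$$
At a point of differentiability, it follows that
$$g(y,\nabla\Psi(y))=h(y)-h_k(y)\le4k^{\alpha-1}\le C\log^{\alpha-1}(2+\|y\|).$$
Lemma 11 now supplies the controller and its regret bound. It remains to prove $W_T=O(\log^\beta T)$.

### B.4 The hint value

By Lemma 10, (22) and the Borel–Cantelli lemma, almost every $\mu\in G_\Lambda$ has the following property: $h_k$ is linear on $B(\mu,s_k)$ for all large $k$. Taking the union over integers $\Lambda$, this holds for almost every regular $\mu$.

Fix such a mean and any admissible law with that mean. For large $k$, let $w_k=\nabla h_k(\mu)$. We have $w_k=(1-\epsilon_k)z$ for some $z\in V_k$ with $g(\mu,z)\le C\delta_k^2$. Hence, by (4),
$$\|w_k-v\|\le C(\delta_k+\epsilon_k)\le C\delta_k.\tag{25}$$

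Let $n$ be large, let $4^n\le t<4^{n+1}$, and put $r_n=2^nn^{\gamma/2}$. By (24), only levels with $|k-n|\le C_0$ can attain the maximum on $B(t\mu,r_n)$, where $C_0$ depends only on $h(\mu)$. For these levels, $r_n/t\le s_k$. Homogeneity of $h_k$ gives
$$\Psi(y)=\max_{|k-n|\le C_0}\{\langle y,w_k\rangle-p_k\}\qquad(y\in B(t\mu,r_n)).\tag{26}$$

Call $t$ *transitional* if two of the affine functions in (26) agree somewhere on this ball. In that case, (25) gives levels $k<l$ with
$$|t\langle\mu,w_l-w_k\rangle-(p_l-p_k)|\le Cr_n\delta_n .$$
By (23), $\langle\mu,w_l-w_k\rangle=h_l(\mu)-h_k(\mu)\ge c\epsilon_n$. There are boundedly many pairs of levels, and $r_n\delta_n/\epsilon_n\ge1$. The block therefore contains at most $Cr_n\delta_n/\epsilon_n$ transitional times.

If $t$ is transitional, put $w=v$. Otherwise $\Psi$ is affine on the ball, and we let $w$ be its slope. In both cases $I_t=\mathbb E\langle Z_t,\zeta_t-w\rangle$. Equations (20), (22) and (25) give $\mathbb E\|\zeta_t-w\|^2\le C\epsilon_n$.

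Let $\mathcal E_t=\{\|Z_t+\xi\|<r_n\}$. Hoeffding's inequality and the exponential tail of $\xi$ give $\Pr(\mathcal E_t^c)\le Ce^{-cn^\gamma}$. By Hölder's inequality, the contribution of $\mathcal E_t^c$ to $I_t$ is at most
$$(\mathbb E\|Z_t\|^4)^{1/4}\,(\mathbb E\|\zeta_t-w\|^2)^{1/2}\,\Pr(\mathcal E_t^c)^{1/4}\le Cn^{(\alpha-1)/2}e^{-cn^\gamma/4}\le Cn^{-2}.$$
The contribution of $\mathcal E_t$ vanishes unless $t$ is transitional. At a transitional time, (25) and (26) bound it by $C\delta_n\mathbb E\|Z_t\|\le C2^n\delta_n$. Consequently,
$$\sum_{4^n\le t<4^{n+1}}\frac{I_t}t\le Cn^{-2}+C\,\frac{r_n\delta_n}{\epsilon_n}\cdot\frac{2^n\delta_n}{4^n}=Cn^{-2}+Cn^{\beta-1-\gamma/2}.$$
Summing over $n\le\log_4T$ and applying (5) gives $W_T=O(\log^\beta T)$. Lemma 11 transfers this bound to $W_T^H$. When $\beta=0$, monotone convergence shows that the series of suprema defining $W_T^H$ converges almost surely for every integer $H$. This proves Theorem 4. □

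## C PROOF OF PROPOSITION 6

Each $W_T$ is continuous in $\mu$, so the sets $\{\mu:\sup_TW_T\le M\}$, for integers $M$, are closed. By hypothesis, one of them contains an open ball $O'\subset O$. Write $\mathrm{osc}_t^1(\mu)$ to show the dependence on the mean. Lemmas 1 and 7(i) give
$$\sum_{t\ge t_0}\mathrm{osc}_t^1(\mu)/t\le C\qquad\text{uniformly for }\mu\in O'.$$

Take distinct regular points $\theta,\theta'\in O'$. For large $t$, split the segment between them into pieces with lengths in $[\frac12t^{-1/2},t^{-1/2}]$. Across a piece, $\nabla\Phi(t\,\cdot)$ changes by at most $t^{-1/2}\mathrm{osc}_t^1(\mu)$, for every $\mu$ in that piece. Therefore
$$\|\nabla\Phi(t\theta)-\nabla\Phi(t\theta')\|\le2\int_{[\theta,\theta']}\mathrm{osc}_t^1,$$
and so $\sum_tt^{-1}\|\nabla\Phi(t\theta)-\nabla\Phi(t\theta')\|<\infty$.

For every $y$, monotonicity gives $\langle\nabla\Phi(t\theta)-\nabla\Phi(y),\theta-y/t\rangle\ge0$. Since $\nabla\Phi$ has range $\operatorname{int}K$, every limit point of $\nabla\Phi(t\theta)$ maximizes $\langle\theta,\cdot\rangle$ over $K$. Thus $\nabla\Phi(t\theta)\to\nabla h(\theta)$, and likewise for $\theta'$. Convergence of the series forces $\nabla h(\theta)=\nabla h(\theta')$.

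It follows that $h=\langle\cdot,v\rangle$ on $O'$ for a single point $v$. If $B(\mu,\delta)\subset O'$, then $\langle\mu+y,z-v\rangle\le0$ for all $\|y\|\le\delta$ and $z\in K$. Maximizing over $y$ gives the stated margin. □
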